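\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Non-stationary MFGs for Investment: a Maximum Principle under Irreversibility, and Price Cycles under Partial Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies infinite-horizon mean-field games (MFGs) of investment with singular controls. Production levels follow geometric Brownian motions, revenue is of Cobb-Douglas type, and the price is a nonnegative, nonincreasing function of a moment, of order at most one, of the \emph{current} distribution of production. In general these games are not Lasry-Lions monotone.

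For irreversible investment, the paper proves that aggregate supply obeys a maximum principle as a function of the price process. Hence the MFG has a unique equilibrium for every strength of interaction, also under common demand shocks satisfying an integrability condition. If the stationary Pareto law has a finite moment of the given order, equilibrium supply forgets the initial distribution at an explicit exponential rate, which depends neither on demand nor on discounting.

For partially reversible investment with a small salvage value, no common shocks, and a floor and a cap on the price, supply still approaches its stationary level, up to a small error, under the same moment condition. When that condition narrowly fails, there are a steep demand curve and an initial distribution for which every equilibrium oscillates forever, even in the monotone case.
\end{abstract}

\section{Introduction}

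Investment that is costly or impossible to undo is a classical application of singular control. A single company facing a given price keeps its production level between two thresholds, or above one threshold if investment is irreversible \cite{AE96,GP05,RS11}. An industry of such companies, each with its own shocks, is harder to analyze, because the whole distribution of production levels becomes a state variable \cite{BC94,CP96}. Mean-field games (MFGs) \cite{HMC06,LL07} are the natural framework for it.

Cao and Guo \cite{CG22} solved an MFG of partially reversible investment explicitly by letting the price depend on the \emph{limiting} distribution of production. Related stationary games are solved in \cite{CDF23,ABF23}. These solutions describe an industry that has already settled. They leave two questions about the game in which the market clears at every date. Is its equilibrium unique? Does it approach the stationary solution? As \cite{CG22} observes, this game leads to a parabolic free boundary problem, to which the explicit method does not apply.

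For non-stationary MFGs with singular controls, relaxed equilibria exist under general conditions \cite{FH17}. Finer results use strategic complementarity \cite{CDGL22,DFFN23} or a potential structure \cite{ACF26}. Equilibria with aggregate but no idiosyncratic noise are constructed in \cite{KPZ25}, and convergence to a steady state with regular controls is proved in \cite{CFFG24}. The long-time theory of discounted MFGs uses, for instance, monotonicity with a small discount rate \cite{CP19} or a Lyapunov function for potential games \cite{Ho26}. The game of \cite{CG22} has strategic substitutes, and it is neither monotone nor potential unless the Cobb-Douglas exponent is $1/2$.

\paragraph{Our work.}
We answer both questions for irreversible investment, and show that the second can have a negative answer under partial reversibility. A company with production level
\[dx_t=x_t(\delta dt+\gamma dW_t)+d\xi^+_t-d\xi^-_t\]
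earns $c\rho_tx_t^\alpha$, buys capacity at price $p$ and sells it at price $p(1-\lambda)$. The output price is $\rho_t=P_t(Q_t)\ge0$. Here the supply $Q_t$ is the population mean of $x_t^\beta$, with $\beta\in(0,1]$, and the inverse demand $P_t$ is continuous, nonincreasing and possibly random. In \cite{CG22}, $\beta=1-\alpha$ and $P$ is linear. Put
\[\zeta=1-\frac{2\delta}{\gamma^2},\qquad \psi(a)=\frac{\gamma^2}{2}\,a\,(a-\zeta).\]

The main result, Theorem \ref{thm:max}, concerns irreversible investment ($\lambda=1$). It states that if supply under one price process is no larger than supply under another wherever the first price is higher, then it is no larger anywhere. We deduce, under an integrability condition on $P_t(0)$, that the equilibrium exists and is unique, and that raising demand cannot lower equilibrium supply at any date. Moreover, the equilibria issued from two initial laws satisfy
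\[|Q_t-Q'_t|\le e^{\psi(\beta)t}\,d_\beta(\mu,\mu')\]
along almost every path of the common shocks, where $d_\beta$ is the Wasserstein distance between the laws of $x^\beta$ (Theorem \ref{thm:mfg}). No bound on the slope of demand is needed. If $\beta<\zeta$, the explicit stationary solution is therefore the global attractor under constant demand. Under bounded stationary demand shocks, the attractor is a unique stationary supply process.

We then take $\lambda<1$ close to $1$, with no common shocks and with a floor and a cap on the price. If $\beta<\zeta$, long-run supply stays close to its stationary level, uniformly over demand curves (Theorem \ref{thm:near}). If $\zeta$ is slightly below $\beta$, we construct a steep demand curve and an initial law for which every equilibrium price alternates forever between floor and cap (Theorem \ref{thm:cycle}). For $\beta=1-\alpha$, the two regimes meet at $2\delta/\gamma^2=\alpha$, one of the two parameter values excluded in \cite{CG22}.

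\paragraph{Maximum principle via total positivity.}
The proof shows that, on a finite event tree, the Jacobian of prices with respect to quantities is a diagonally dominant M-matrix. This Jacobian is the product of a forward-looking and a backward-looking triangular factor. Each factor has nonpositive off-diagonal entries, a property that products usually lose. Here it survives because the Gaussian kernel is totally positive \cite{Ka68}.

The argument was suggested by Vigon's theorem that two subordinators with nonincreasing jump densities are the ladder height processes of a L\'evy process \cite{Vi02}. We need a counterpart for an arbitrary moving and random boundary. The link between M-matrices, maximum principles and accretivity is classical \cite{BeCr91,DMS14}. Jacobians of this kind are a numerical tool in macroeconomics \cite{ABRS21}, and other alternatives to Lasry-Lions monotonicity appear in \cite{GM23}. Cycles in concave discounted growth models go back to \cite{BN79}. Ours arise from the slow adjustment of Pareto tails, an effect studied in \cite{GLLM16}.

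\paragraph{Outline of the paper.}
Section \ref{sec:setup} sets up the control problem and the game. Section \ref{sec:irr} proves the maximum principle and solves the irreversible game. Section \ref{sec:rev} treats partial reversibility.

\section{Problem formulation}\label{sec:setup}

\subsection{Preliminary: investment under a given price process}

Let $(\Omega,\mathcal F,\Pb)$ be the product of two filtered probability spaces. The filtration $\mathbb F^0$ of the first is arbitrary and represents common information. The second has a filtration $\mathbb F^1$ and carries an $\mathbb F^1$-Brownian motion $W$. We write $\E^1$ for integration over the second factor, and $\mathbb F$ for the usual augmentation of the product filtration. Relations between processes hold $dt\otimes d\Pb$-almost everywhere.

Fix $\gamma,c,p>0$, $\delta\in\R$, $r>\max(\delta,0)$, $\alpha\in(0,1)$ and $\beta,\lambda\in(0,1]$. The production level satisfies
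\begin{equation}\label{eq:dyn}
dx_t=x_t(\delta dt+\gamma dW_t)+d\xi^+_t-d\xi^-_t,
\end{equation}
starting from an $\mathcal F_0$-measurable $x_{0-}\ge0$. A control is admissible if $\xi^\pm$ are adapted, nondecreasing and c\`adl\`ag, $\xi^\pm_{0-}=0$, $x\ge0$, and $\E\int_0^\infty e^{-rt}d\xi^+_t<\infty$. When $\lambda=1$ we require $\xi^-=0$.

Let $G_t=\exp\{(\delta-\gamma^2/2)t+\gamma W_t\}$, so that $\E G_t^a=e^{\psi(a)t}$. Then $x=kG$ with $dk=(d\xi^+-d\xi^-)/G$. Write $\av{y}=\E\int_0^\infty e^{-rt}y_tdt$. Prices belong to
\[\cR=\left\{\rho\ge0:\ \rho\text{ is $\mathbb F^0$-progressive and }\av{\rho^{1/(1-\alpha)}}<\infty\right\},\]
with the corresponding $L^{1/(1-\alpha)}$ topology. Given $\rho\in\cR$, the company maximizes
\begin{equation}\label{eq:ctrl}\tag{Control}
J(x;\rho)=\E\int_0^\infty e^{-rt}\left[c\rho_tx_t^\alpha dt-p\,d\xi^+_t+p(1-\lambda)d\xi^-_t\right].
\end{equation}
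If $x_{0-}$ is not integrable, optimality is understood on each event $\{x_{0-}\le n\}$. We always take $d\xi^\pm$ mutually singular, so that $J$ is a concave function of $x$. By Fubini's theorem, with $w=p(r-\delta)$,
\begin{equation}\label{eq:J}
J(x;\rho)=p\,\E x_{0-}+\av{c\rho x^\alpha-wx}-p\lambda\,\E\int_0^\infty e^{-rt}d\xi^-_t.
\end{equation}
The following facts are standard; compare \cite{RS11,To98}.

\begin{lem}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item Let $\lambda=1$. From $x_{0-}=0$ there is a unique optimal process $\hat x[\rho]$, and every maximizing sequence converges to it in the norm $\av{|\cdot|}$. It depends on the second factor only through $W$. It is continuous in $\rho$, and $\hat x[\kappa^{1-\alpha}\rho]=\kappa\hat x[\rho]$ for $\kappa>0$. From a general $x_{0-}$, the optimal process is $x_{0-}G\vee\hat x[\rho]$.
\item Let $\lambda=1$, or let prices be strictly positive. An optimal process is unique, and it remains optimal for the problem restarted at any date $s$ from $x_{s-}$. If $x,x'$ are optimal for $\rho\le\rho'$ and $x_{0-}\le x'_{0-}$, then $x\le x'$.
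\end{enumerate}
\end{lem}

\begin{proof}
(a) In the variable $y=x^\alpha$, the admissible set is closed and convex in $L^{1/\alpha}$, and $J$ equals $\av{c\rho y}-w\|y\|^{1/\alpha}$ up to a constant. By uniform convexity, maximizing sequences are Cauchy. If $\rho^n\to\rho$, then $\hat x[\rho^n]$ is a maximizing sequence for $\rho$, which gives continuity. Conditioning on $W$ and the first factor preserves admissibility and does not lower $J$. The scaling is immediate.

Finally, if $x$ is admissible from $x_{0-}$, then $x'=x-(x_{0-}G-\hat x)^+$ is admissible from $0$. Pointwise concavity gives $J(x)-J(x_{0-}G\vee\hat x)\le J(x')-J(\hat x)\le0$.

(b) Uniqueness follows from strict concavity in $y$ or in $x$, and the second claim from pasting controls. The negative variations of $k\vee k'$ and $k\wedge k'$ add up to at most those of $k$ and $k'$. Hence $J$ is supermodular, and
\[J(x\vee x';\rho')-J(x';\rho')\ge J(x;\rho)-J(x\wedge x';\rho)\ge0.\]
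By uniqueness, $x\vee x'=x'$.
\end{proof}

For a constant price $\rho>0$ the solution is known \cite{AE96,GP05,RS11,CG22}. Let $n_+>1$ be the positive root of $\psi=r$. If $\lambda=1$, the optimal process is reflected upward at
\[x_b(\rho)=(K\rho)^{\frac1{1-\alpha}},\qquad K=\frac{c\alpha(n_+-1)}{w(n_+-\alpha)}.\]
For $\zeta>0$ its law converges to the Pareto law with tail $(x_b(\rho)/x)^\zeta$.

If $\lambda<1$, $\delta>0$ and $r>2\delta+\gamma^2$, the optimal process is reflected at both ends of $[x_b^\lambda(\rho),x_s^\lambda(\rho)]$. Both ends are proportional to $\rho^{1/(1-\alpha)}$. As $\lambda\uparrow1$, their ratio $y_0$ tends to infinity and $x_b^\lambda(\rho)\to x_b(\rho)$. For $\zeta>0$ the invariant law has tail
\begin{equation}\label{eq:tail}
\frac{(x_b^\lambda(\rho)/x)^\zeta-y_0^{-\zeta}}{1-y_0^{-\zeta}},\qquad x_b^\lambda(\rho)\le x\le x_s^\lambda(\rho).
\end{equation}

\subsection{Formulation of the non-stationary MFG}

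A \emph{demand} is a family $P_t(q)\ge0$, $q\ge0$, which is $\mathbb F^0$-progressive for each $q$, continuous and nonincreasing in $q$, and satisfies $P_\cdot(0)\in\cR$. An \emph{initial law} is a probability $\mu$ on $[0,\infty)$ with $\int x^\beta d\mu<\infty$. In the game, $x_{0-}$ is $\mathcal F^1_0$-measurable with law $\mu$.

\begin{defn}
A pair $(x,\rho)$ is a Nash equilibrium (NE) for $(P,\mu)$ if
\begin{enumerate}
\item $x$ is optimal for \eqref{eq:ctrl} under $\rho\in\cR$;
\item $\rho_t=P_t(Q_t)$, where $Q_t=\E^1[x_t^\beta]$ is the supply.
\end{enumerate}
\end{defn}

\begin{remark}
Take $\beta=1-\alpha$ and $P(q)=(a_0-a_1q)^+$. The solution in \cite{CG22} is then an NE when it is started from its own limiting law. The Lasry-Lions condition asks that $P(\int x^\beta d\mu)-P(\int x^\beta d\mu')$ and $\int x^\alpha d(\mu-\mu')$ never have the same strict sign. For nonconstant $P$, this holds only if $\alpha=\beta$.
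\end{remark}

\section{Solution to MFG with irreversible investment}\label{sec:irr}

Throughout this section $\lambda=1$. The supply induced by a price process is
\[S_\mu[\rho]_t=\E^1\left[(x_{0-}G_t\vee\hat x[\rho]_t)^\beta\right].\]
We write $S_0$ when $x_{0-}=0$. By Lemma \ref{lem:basic} and $|x^\beta-y^\beta|\le|x-y|^\beta$, the map $S_\mu$ preserves order and is continuous from $\cR$ to the norm $\av{|\cdot|}$.

\subsection{A maximum principle for supply}

\begin{thm}\label{thm:max}
Let $\rho,\rho'\in\cR$, $Q=S_\mu[\rho]$, $Q'=S_\mu[\rho']$ and $\theta\ge0$. Then
\begin{equation}\label{eq:kato}
\E\int_0^\infty e^{-(r-\psi(\alpha))t}\,(\rho_t-\rho'_t)\,\one\left\{Q_t>Q'_t+\theta e^{\psi(\beta)t}\right\}dt\ \ge\ 0.
\end{equation}
Moreover, if $Q_t\le Q'_t+\theta e^{\psi(\beta)t}$ on the set $\{\rho>\rho'\}$, then this inequality holds almost everywhere.
\end{thm}

The integral converges by H\"older's inequality, since $\E\int_0^\infty e^{-(r-\psi(\alpha))t}\rho_tdt=\av{\rho G^\alpha}$. We call the second statement the \emph{maximum principle}. The proof has five steps.

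\paragraph{Step 1. Control problem on a finite tree.}
Consider a finite tree with root $o$, and let $\cT$ be the set of the other nodes. Write $s\prec u$ if $s$ is a strict ancestor of $u$, and $u^-$ for the parent of $u$. Each node has a date $t_u$, with $t_o=0$ and $t_u>t_{u^-}$. Put
\[Y_u=\log G_{t_u},\qquad h_a(u,z)=e^{az-\psi(a)t_u},\qquad 0<a\le1.\]
Given vectors $\pi=(\pi_u)$ and $\mathbf w=(w_u)$ in $(0,\infty)^\cT$, we maximize
\begin{equation}\label{eq:tree}
\sum_{u\in\cT}\E\left[\pi_uh_\alpha(u,Z_u)-w_uh_1(u,Z_u)\right]
\end{equation}
over $\mathcal F^1_{t_u}$-measurable $Z_u\ge Z_{u^-}+Y_u-Y_{u^-}$, where $Z_o=\log x_{0-}\ge-\infty$. Define, from the leaves back,
\[V_u(x)=\pi_ue^{-\psi(\alpha)t_u}x^\alpha-w_ue^{-\delta t_u}x+\sum_{v:\,v^-=u}\E\Big[\sup_{x'\ge xe^{Y_v-Y_u}}V_v(x')\Big].\]
By induction, $V_u$ is strictly concave and $C^1$ on $(0,\infty)$, with $V_u'(0+)=\infty$ and $-\infty<V_u'(\infty)<0$. Let $e^{b_u}$ be its maximizer. By dynamic programming, the optimal policy is $Z_u=b_u\vee(Z_{u^-}+Y_u-Y_{u^-})$. Equivalently,
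\begin{equation}\label{eq:Z}
Z_u=Y_u+\max_{s\preceq u}L_s,\qquad L_o=\log x_{0-},\quad L_s=b_s-Y_s\ \ (s\in\cT).
\end{equation}
Along a branch, the $L_s$ are almost surely distinct.

Define $\cT\times\cT$ matrices by
\[B_a(u,v)=\E\left[h_a(v,Y_v+L_u);\ L_u>L_j\text{ for all }u\prec j\preceq v\right]\quad\text{if }u\preceq v,\]
and $B_a(u,v)=0$ otherwise. They are triangular, with positive diagonal $h_a(u,b_u)$. Differentiating the recursion for $V_u$ and iterating it, the conditions $V'_u(e^{b_u})=0$ become
\begin{equation}\label{eq:foc}
\alpha B_\alpha\pi=B_1\mathbf w=:C.
\end{equation}
The vector $C$ is strictly positive.

\paragraph{Step 2. Prices as a function of quantities.}
Fix $\mathbf w$. For any $b\in\R^\cT$, define $\pi(b)$ by \eqref{eq:foc}, and define $q_v(b)=\E h_\beta(v,Z_v)$ with $Z$ as in \eqref{eq:Z}. Both maps are $C^1$. Let
\[m_u=\Pb(L_u>L_s\text{ for all }s\prec u)>0,\]
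where $s=o$ is included. A small change of $b_u$ moves $Z_v$ exactly when the maximum in \eqref{eq:Z} is attained at $u$. The increments of $W$ after $t_u$ are independent of $\mathcal F^1_{t_u}$, so
\begin{equation}\label{eq:dq}
\frac{\partial q_v}{\partial b_u}=\beta\,m_uB_\beta(u,v).
\end{equation}
With the thresholds of its ancestors fixed, $q_u$ increases strictly from $q_{u^-}$ to $\infty$ as $b_u$ runs over $\R$, where $q_o=\E x_{0-}^\beta$. Hence $b\mapsto q$ is a $C^1$ diffeomorphism onto the \emph{convex} set
\[\mathcal Q=\{q\in\R^\cT:\ q_u>q_{u^-}\text{ for all }u\in\cT\}.\]

To differentiate $\pi(b)$, freeze $\pi$ and consider $\Psi(b)=\alpha B_\alpha(b)\pi-B_1(b)\mathbf w$ at a point where $\Psi=0$. The component $\Psi_u$ depends only on the $b_v$ with $v\succeq u$. For $v\succ u$, the part of $\Psi_u$ that depends on $b_v$ has the form
\[\int_{b_v}^\infty g(z)\,\Psi_v|_{b_v=z}\,dz,\]
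where $g$ is a continuous sub-probability density that does not involve $b_v$. Thus $\partial\Psi_u/\partial b_v=-g(b_v)\Psi_v=0$, and the Jacobian of $\Psi$ is diagonal.

Adding a constant $z$ to all thresholds multiplies $B_a$ by $e^{az}$. The diagonal is therefore $\alpha^2B_\alpha\pi-B_1\mathbf w=-(1-\alpha)C$. It follows that $\alpha B_\alpha\,\partial\pi/\partial b=(1-\alpha)\diag(C)$. With \eqref{eq:dq} and $N_a=B_a^{-1}$, we obtain
\begin{equation}\label{eq:M}
\frac{\partial\pi_s}{\partial q_v}=\frac{1-\alpha}{\alpha\beta}M(s,v),\qquad M(s,v)=\sum_{u\in\cT}N_\alpha(s,u)\,\frac{C_u}{m_u}\,N_\beta(v,u).
\end{equation}

\paragraph{Step 3. Inverting the triangular factors.}
For $s\prec u$, let $A(s,u)$ be the event that $L_u>L_j$ for all $s\prec j\prec u$ and, if $s\ne o$, that $L_s>L_u$. For fixed $u$, these events partition $\Omega$ up to a null set. Put
\[D_a(s,u)=\E\left[1/h_a(s,Y_s+L_u);\ A(s,u)\right].\]
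We claim that
\begin{equation}\label{eq:N}
N_a(u,u)=\frac1{h_a(u,b_u)},\qquad N_a(s,u)=-D_a(s,u)\ \ (o\ne s\prec u),\qquad \sum_{s\in\cT}N_a(s,u)=D_a(o,u).
\end{equation}
The other entries of $N_a$ vanish.

Let $\mathcal E(s,v)=e^{a(Y_v-Y_s)-\psi(a)(t_v-t_s)}$. For $o\ne s\prec u\preceq v$, independence of increments gives
\[D_a(s,u)B_a(u,v)=\E\Big[\mathcal E(s,v);\ L_s>L_u=\max_{s\prec j\preceq v}L_j\Big].\]
The sum over $u$ equals $B_a(s,v)/h_a(s,b_s)$, which proves the first two formulas. Next, $A(s,u)$ depends only on increments after $t_s$, so
\[h_a(u,b_u)D_a(s,u)=\E[\mathcal E(s,u);A(s,u)]=\E[\mathcal E(o,u);A(s,u)].\]
These numbers sum to $1$ over all $s\prec u$, which proves the third formula.

\paragraph{Step 4. The signs of $M$.}
We need two inequalities. The first is
\begin{equation}\label{eq:super}
(N_aC)_v>0\qquad\text{for all }v\in\cT\text{ and }0<a\le1.
\end{equation}
For $a=1$ it holds because $N_1C=\mathbf w$. By \eqref{eq:N},
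\[h_a(v,b_v)(N_aC)_v=C_v-\sum_{u\succ v}C_u\,\E\left[e^{a(L_v-L_u)};A(v,u)\right].\]
This is nonincreasing in $a$, since $L_v>L_u$ on $A(v,u)$. So \eqref{eq:super} follows.

The second inequality is
\begin{equation}\label{eq:ratio}
\frac{D_a(s,u)}{m_u}\le\frac{D_a(s,v)}{m_v}\qquad\text{for }o\preceq s\prec v\prec u.
\end{equation}
Read from $u$ toward the root, $j\mapsto Y_j+L_u$ is a Gaussian random walk started at $b_u$. The event $L_u>L_j$ says that it lies above $b_j$ at node $j$. Start such a backward walk from $z$ at node $v$, and kill it if it is below the threshold at a node strictly between $v$ and $s$. Let $\Gamma(z,y)$ be its density at node $s$.

The kernel $\Gamma$ is a composition of Gaussian kernels and multiplications by indicators. By the composition formula \cite{Ka68}, it is totally positive of order two:
\[\Gamma(z,y)\Gamma(z',y')\ge\Gamma(z,y')\Gamma(z',y)\qquad(z<z',\ y<y').\]
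Hence the normalized laws $\Gamma(z,\cdot)/\Gamma1(z)$ increase stochastically with $z$. Let
\[f(y)=\one\{y<b_s\}/h_a(s,y),\qquad g(y)=\Pb(Z_s<y),\]
with the indicator omitted if $s=o$. Since $f$ is nonincreasing and $g$ is nondecreasing, $\Gamma f/\Gamma g$ is nonincreasing.

Now $D_a(s,v)=\Gamma f(b_v)$ and $m_v=\Gamma g(b_v)$. By the Markov property, $D_a(s,u)$ and $m_u$ are the integrals of $\Gamma f$ and $\Gamma g$ against one and the same measure. This is the law at $v$ of the walk from $u$, on the event that it has stayed above the thresholds up to and including $v$. It is carried by $(b_v,\infty)$, and \eqref{eq:ratio} follows.

Since $N_a(v,u)\le0$ for $u\succ v$, the two inequalities give, for $o\preceq s\prec v$ and $a,a'\in(0,1]$,
\begin{equation}\label{eq:key}
\sum_{u\succeq v}N_a(v,u)\,C_u\,\frac{D_{a'}(s,u)}{m_u}\ \ge\ \frac{D_{a'}(s,v)}{m_v}\,(N_aC)_v\ \ge\ 0.
\end{equation}
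Take $(a,a')=(\beta,\alpha)$ and then $(\alpha,\beta)$, and use \eqref{eq:N}. For $s\ne o$, the left side is $-M(s,v)$ and $-M(v,s)$, respectively. For $s=o$, it is the sum of column $v$ and of row $v$ of $M$, respectively. Incomparable nodes have no common descendant, so their entries of $M$ vanish. Thus \emph{$M$ has nonpositive off-diagonal entries and nonnegative row and column sums.}

Let $\pi,\pi'$ be two positive price vectors with quantities $q,q'$, and put $d=q-q'$. Integrating \eqref{eq:M} along a segment in $\mathcal Q$ gives $\pi-\pi'=\bar Md$, where $\bar M$ has the same sign properties. Let $\theta\ge0$ and $d^\theta=(d-\theta)^+$. If $d_u>\theta$, then
\[(\bar Md)_u\ge(\bar M(d-\theta))_u\ge(\bar Md^\theta)_u.\]
If $d_u\le\theta$, then $(\bar Md^\theta)_u\le0$. Therefore
\begin{equation}\label{eq:disc}
\sum_u(\pi_u-\pi'_u)\one\{q_u-q'_u>\theta\}\ \ge\ \sum_u(\bar Md^\theta)_u\ \ge\ 0.
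\end{equation}

\paragraph{Step 5. Passage to continuous time.}
Assume first that $\rho,\rho'>0$. A \emph{scheme} consists of dates $0<t_1<\dots<t_l<t_{l+1}=\infty$ and increasing finite $\sigma$-fields $\mathcal A_j\subset\mathcal F^0_{t_j}$. Call an admissible $x=kG$ \emph{simple} if $k$ vanishes before $t_1$ and, on each $[t_j,t_{j+1})$, is constant and $\mathcal A_j\otimes\mathcal F^1_{t_j}$-measurable.

Simple processes are dense, in the norm $\av{|\cdot|}$, among admissible processes started from $0$. To see this, truncate $k$, stop it at a large date, and replace it by $k_{t_j-}$ on a fine grid. Then approximate its finitely many increments in $L^2$ by nonnegative variables with the required measurability. Any two schemes have a common refinement. Hence there is a sequence of schemes whose optimal simple processes $\hat x^n$ and $\hat x'^n$ are maximizing sequences for $\rho$ and $\rho'$. By Lemma \ref{lem:basic}(a),
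\[Q^n:=\E^1[(x_{0-}G\vee\hat x^n)^\beta]\to Q\]
in measure, and likewise $Q'^n\to Q'$.

For a given scheme, take as nodes the pairs $u=(j,A)$, where $A$ is an atom of $\mathcal A_j$ of positive probability, and let $t_u=t_j$. By \eqref{eq:J}, the problem over simple processes is \eqref{eq:tree} with
\[\pi_u=c\,\E\Big[\one_A\int_{t_j}^{t_{j+1}}e^{-(r-\psi(\alpha))t}\rho_tdt\Big],\qquad w_u=w\,\Pb(A)\int_{t_j}^{t_{j+1}}e^{-(r-\delta)t}dt.\]
The thresholds do not depend on $x_{0-}$, so $Q^n_t=e^{\psi(\beta)t}q_u$ on $[t_j,t_{j+1})\times A$. Before $t_1$ we have $Q^n=Q'^n$.

Let $\phi_\epsilon(d)=\min\{(d-\theta)^+/\epsilon,1\}$. Averaging \eqref{eq:disc} over the levels in $[\theta,\theta+\epsilon]$ gives
\[\E\int_0^\infty e^{-(r-\psi(\alpha))t}(\rho_t-\rho'_t)\,\phi_\epsilon\big(e^{-\psi(\beta)t}(Q^n_t-Q'^n_t)\big)\,dt\ge0.\]
By dominated convergence, this holds with $Q,Q'$ in place of $Q^n,Q'^n$. By continuity of $S_\mu$, it extends to all $\rho,\rho'\in\cR$. Letting $\epsilon\downarrow0$ proves \eqref{eq:kato}.

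For the maximum principle, consider the set where $Q_t>S_\mu[\rho'+\epsilon]_t+\theta e^{\psi(\beta)t}$. Since $S_\mu[\rho'+\epsilon]\ge Q'$, the hypothesis gives $\rho\le\rho'<\rho'+\epsilon$ on this set. By \eqref{eq:kato} for the pair $(\rho,\rho'+\epsilon)$, the set is null. Now let $\epsilon\downarrow0$. \qed

\subsection{Existence, uniqueness and sensitivity analysis}

Let $d_\beta(\mu,\mu')$ be the minimum of $\E|X^\beta-X'^\beta|$ over couplings $X\sim\mu$, $X'\sim\mu'$.

\begin{thm}\label{thm:mfg}
Let $\lambda=1$. For every demand $P$ and every initial law $\mu$ there is a unique NE. If $Q$ and $Q'$ are the equilibrium supplies for $(P,\mu)$ and $(P',\mu')$, and $P\le P'$, then
\begin{equation}\label{eq:comp}
Q_t\le Q'_t+e^{\psi(\beta)t}\,d_\beta(\mu,\mu').
\end{equation}
\end{thm}

\begin{proof}
\emph{Comparison and uniqueness.} Let $(x,\rho)$ and $(x',\rho')$ be any NEs for these data. Take an optimal coupling, and put $\theta_\pm=\E(X^\beta-X'^\beta)^\pm$. The definition of $S_\mu$ gives
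\[-\theta_-e^{\psi(\beta)t}\le Q_t-S_{\mu'}[\rho]_t\le\theta_+e^{\psi(\beta)t}.\]
On $\{\rho>\rho'\}$ we have $P(Q)>P'(Q')\ge P(Q')$, so $Q<Q'$. On that set, therefore,
\[S_{\mu'}[\rho]_t\le S_{\mu'}[\rho']_t+\theta_-e^{\psi(\beta)t}.\]
By the maximum principle this holds almost everywhere. Since $\theta_++\theta_-=d_\beta(\mu,\mu')$, we obtain \eqref{eq:comp}, and with it uniqueness.

\emph{Existence for truncated demand.} Let $\bar Q=S_\mu[P(0)]$ and
\[E_n=\{(t,\omega):\ \max(t,P_t(0),\bar Q_t)\le n\}.\]
Let $\mathcal K$ be the set of progressive $\rho$ with $0\le\rho\le P(0)\one_{E_n}$. It is closed, bounded and convex in the Hilbert space $L^2(E_n)$ with weight $e^{-(r-\psi(\alpha)+\psi(\beta))t}$. For $\rho\in\mathcal K$ we have $S_\mu[\rho]\le n$ on $E_n$, so $S_\mu$ is continuous from $\mathcal K$ to this space. Integrate \eqref{eq:kato} over $\theta>0$, and add the same inequality with $\rho$ and $\rho'$ exchanged. The result is $(S_\mu[\rho]-S_\mu[\rho'],\rho-\rho')\ge0$, so $S_\mu$ is a monotone operator.

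Let $\Phi(\rho)$ be the weighted integral over $E_n$ of $\varphi_t(\rho_t)$, where
\[\varphi_t(y)=\int_0^{n+1}(P_t(q)-y)^+dq.\]
It is convex, continuous and bounded on $\mathcal K$. The Hartman-Stampacchia theorem \cite{HS66} states that a continuous monotone operator $A$ on a nonempty closed bounded convex subset of a Hilbert space has a point $z$ with $(Az,z'-z)\ge0$ for all $z'$ in that set. Apply it to $(\rho,y)\mapsto(S_\mu[\rho],1)$ on the set $\{\rho\in\mathcal K,\ \Phi(\rho)\le y\le\sup_{\mathcal K}\Phi\}$. We obtain $\rho^n\in\mathcal K$ that minimizes $\rho\mapsto(Q^n,\rho)+\Phi(\rho)$, where $Q^n=S_\mu[\rho^n]$.

For $0\le q\le n$, the only minimizer of $y\mapsto qy+\varphi_t(y)$ on $[0,P_t(0)]$ is $P_t(q)$. Hence $\rho^n=P(Q^n)\one_{E_n}$, which is an NE for the demand $P\one_{E_n}$.

\emph{Removing the truncation.} By \eqref{eq:comp}, $Q^n$ increases to some $Q\le\bar Q$. By dominated convergence, $\rho^n\to P(Q)$ in $\cR$. Continuity of $S_\mu$ gives $Q=S_\mu[P(Q)]$.
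\end{proof}

\begin{remark}
Neither the rate nor the constant in \eqref{eq:comp} can be improved in general: equality holds for $P=P'=0$ and ordered point masses. The condition $P(0)\in\cR$ was used only for existence. Uniqueness and \eqref{eq:comp} also hold for isoelastic demand, among equilibria with prices in $\cR$.
\end{remark}

\subsection{Comparison with the stationary MFG}

Assume $\beta<\zeta$, that is, $\psi(\beta)<0$. The long-run supply under a constant price $\rho$ is then
\[\bar q(\rho)=\frac{\zeta}{\zeta-\beta}\,x_b(\rho)^\beta.\]

\begin{cor}\label{cor:stat}
Let $\lambda=1$ and $\beta<\zeta$. Let $P$ be deterministic and independent of time, with $P(0)>0$. Let $\rho^*>0$ be the unique solution of $\rho=P(\bar q(\rho))$, let $Q^*=\bar q(\rho^*)$, and let $\mu^*$ be the Pareto law with tail $(x_b(\rho^*)/x)^\zeta$. For every initial law $\mu$, the NE satisfies
\[|Q_t-Q^*|\le e^{-\frac{\gamma^2}2\beta(\zeta-\beta)t}\,d_\beta(\mu,\mu^*),\]
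and the law of $x_t$ converges weakly to $\mu^*$.
\end{cor}

\begin{proof}
The constant price $\rho^*$ gives the NE for $\mu^*$, so the estimate is \eqref{eq:comp}. For small $\epsilon>0$, we therefore have $|\rho_t-\rho^*|\le\epsilon$ after some date $s$. By Lemma \ref{lem:basic}(b), $x$ then lies between the processes started from $x_{s-}$ and reflected at $x_b(\rho^*\pm\epsilon)$. Let $t\to\infty$ and then $\epsilon\downarrow0$.
\end{proof}

For $\beta=1-\alpha$ and $P(q)=(a_0-a_1q)^+$, the condition reads $2\delta/\gamma^2<\alpha$, and
\[\rho^*=a_0\Big/\Big(1+a_1K\,\frac{\gamma^2-2\delta}{\alpha\gamma^2-2\delta}\Big).\]
This is the limit as $\lambda\uparrow1$ of the price found in \cite{CG22}. It attracts the equilibrium for every $a_1>0$.

With common shocks, the constant $Q^*$ is replaced by a process.

\begin{cor}\label{cor:erg}
Let $\lambda=1$ and $\beta<\zeta$. Let the filtrations and $P$ be indexed by $t\in\R$, with $P\le\bar\rho$ for a constant $\bar\rho$. Denote by $Q^{s,\mu}$ the equilibrium supply of the game started at date $s$ from $\mu$. There is a unique $\mathbb F^0$-progressive process $Q^\infty$ such that, for all $s$ and $\mu$,
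\[|Q^{s,\mu}_t-Q^\infty_t|\le e^{\psi(\beta)(t-s)}\Big(\bar q(\bar\rho)+\int x^\beta d\mu\Big),\qquad t\ge s.\]
If a measure-preserving flow $(\vartheta_h)$ shifts $\mathbb F^0$ and $P$ in time, then $Q^\infty_{\cdot+h}=Q^\infty\circ\vartheta_h$ for each $h$.
\end{cor}

\begin{proof}
Let $s'\le s$, $Q=Q^{s,\mu}$ and $Q'=Q^{s',\mu'}$, with prices $\rho$ and $\rho'$. Let $S_0^s$ be the supply of companies that start from zero at date $s$. By Lemma \ref{lem:basic}, for $t\ge s$,
\[0\le Q_t-S^s_0[\rho]_t\le\theta e^{\psi(\beta)(t-s)},\qquad 0\le Q'_t-S^s_0[\rho']_t\le\theta'e^{\psi(\beta)(t-s)}.\]
Here $\theta=\int x^\beta d\mu$, and $\theta'=\bar q(\bar\rho)+e^{\psi(\beta)(s-s')}\int x^\beta d\mu'$ bounds $\E^1[(x'_{s-})^\beta]$.

Since $Q<Q'$ on $\{\rho>\rho'\}$, the maximum principle gives $S^s_0[\rho]_t\le S^s_0[\rho']_t+\theta'e^{\psi(\beta)(t-s)}$. With the symmetric bound, we get
\[|Q_t-Q'_t|\le(\theta+\theta')e^{\psi(\beta)(t-s)}.\]
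So $Q^{s,\mu}$ is Cauchy as $s\to-\infty$, and its limit $Q^\infty$ does not depend on $\mu$. Letting $s'\to-\infty$ gives the estimate, which determines $Q^\infty$. The last claim follows from this uniqueness.
\end{proof}

\section{MFG with partially reversible investment}\label{sec:rev}

In this section $\lambda<1$ and $\zeta>0$. As in \cite{CG22}, we assume $\delta>0$ and $r>2\delta+\gamma^2$. The filtration $\mathbb F^0$ is trivial and $\mu$ has compact support. The demand is independent of time and has a floor and a cap, which we take to be $1$ and $2$. Thus $1\le P\le2$.

\subsection{Existence and near convergence}

\begin{lem}\label{lem:rev}
An NE exists, and it is unique if $\alpha=\beta$. Under any price with values in $[1,2]$, the optimal process stays in $[x_b^\lambda(1),x_s^\lambda(2)]$. The measure $d\xi^+$ is carried by $\{x_t\le x_b^\lambda(2)\}$, and $d\xi^-$ by $\{x_t\ge x_s^\lambda(1)\}$.
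\end{lem}

\begin{proof}
Fix a price in $[1,2]$ and a maximizing sequence $x^n$. By \eqref{eq:J}, $\av{x^n}$ and the expected discounted purchases and sales are bounded. By concavity,
\[\Big\langle\Big(\frac{x^n+x^l}2\Big)^\alpha-\frac{(x^n)^\alpha+(x^l)^\alpha}2\Big\rangle\to0\qquad(n,l\to\infty),\]
so $x^n$ converges in measure. Revenues converge by uniform integrability. The costs in \eqref{eq:J} are lower semicontinuous, by Fatou's lemma and lower semicontinuity of variation. So the limit has an admissible version, which is optimal. The same argument shows that the optimal process depends continuously, in measure, on $\rho\in L^1(e^{-rt}dt)$.

Restart the problem at a rational date $s$, and compare with the constant prices $1$ and $2$ by Lemma \ref{lem:basic}(b). This gives the range of $x$. For $k=x/G$ and $t\ge s$, it also gives
\[k_{s-}\wedge\min_{s\le u\le t}\frac{x_s^\lambda(1)}{G_u}\ \le\ k_t\ \le\ k_{s-}\vee\max_{s\le u\le t}\frac{x_b^\lambda(2)}{G_u}.\]
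Applied on short intervals, these bounds prove the statements on $d\xi^\pm$.

By It\^o's formula, the supplies are bounded and of locally bounded variation, uniformly in $\rho$. By Helly's theorem, $\rho\mapsto P(Q)$ is a compact continuous self-map of $\{1\le\rho\le2\}$ in $L^1(e^{-rt}dt)$. Schauder's theorem gives an NE. If $\alpha=\beta$, adding the optimality inequalities of two NEs gives $\av{(\rho-\rho')(Q-Q')}\ge0$. Since $P$ is nonincreasing, this forces $\rho=\rho'$.
\end{proof}

\begin{thm}\label{thm:near}
Under the assumptions of this section, let $\beta<\zeta$, and let $Q^*$ be as in Corollary \ref{cor:stat}. For every $\kappa>1$ there is $\lambda_0<1$, independent of $P$ and $\mu$, such that for $\lambda>\lambda_0$ every NE satisfies
\[\kappa^{-3}Q^*\le\liminf_{t\to\infty}Q_t\le\limsup_{t\to\infty}Q_t\le\kappa^3Q^*.\]
\end{thm}

\begin{proof}
The symbols $\hat x$ and $S_0$ still refer to irreversible investment. We first show that, for $\lambda$ close to $1$ uniformly in $\rho$ and $\mu$,
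\begin{equation}\label{eq:close}
\kappa^{-1}S_0[\rho]_t\le Q_t\le\kappa S_0[\rho]_t\qquad\text{for all large }t.
\end{equation}
Note that $S_0[\rho]_t\ge S_0[1]_t\to\bar q(1)>0$ and $S_0[\rho]\le\bar q(2)$.

Up to a constant, $J=\bar J-(1-\lambda)w\av x$, where $\bar J=\av{c\rho x^\alpha}-p\lambda\E\int_0^\infty e^{-rt}d\xi^+_t$. Sales never increase $\bar J$, so $\bar x=x_{0-}G\vee\hat x[\rho/\lambda]$ maximizes it. Supermodularity gives $\bar J(x\wedge\bar x)\ge\bar J(x)$, hence $J(x\wedge\bar x)\ge J(x)$. Therefore $x\le\bar x$, and the upper bound in \eqref{eq:close} follows by scaling.

For the lower bound, fix $T>0$ and let $s=t-T$. Let $\hat kG$ be the optimal irreversible process started from zero at date $s$. Let $\bar k$ be the running maximum of $k=x/G$ from date $s$. Put
\[I(k)=\E\int_s^\infty e^{-ru}\left[c\rho_u(k_uG_u)^\alpha-wk_uG_u\right]du.\]
Replacing $k$ by $k+(\hat k-\bar k)^+=(k-\bar k)+\hat k\vee\bar k$ from date $s$ on requires no additional sales. By \eqref{eq:J}, concavity and $k\le\bar k$, the gain is at least
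\[I(\hat k\vee\bar k)-I(\bar k)=I(\hat k)-I(\hat k\wedge\bar k)\ge0.\]
By uniqueness, $\hat k\le\bar k$. So $x_t\ge\hat k_tG_t$ if nothing is sold during $[s,t]$. By Lemma \ref{lem:basic}, we also have $\hat x[\rho]_t=(\hat x[\rho]_{s-}G_t/G_s)\vee\hat k_tG_t$.

Let $X$ be the stationary process reflected upward at $x_b(4)$. For $\lambda\ge1/2$ we have $\hat kG\le X$ and $x\le x_{0-}G\vee X$, and $G_t\to0$ almost surely. Since sales occur only above $x_s^\lambda(1)$,
\[\limsup_{t\to\infty}\,(S_0[\rho]_t-Q_t)\le\bar q(2)e^{\psi(\beta)T}+\E\Big[X_T^\beta;\ \max_{[0,T]}X\ge x_s^\lambda(1)\Big].\]
Choosing $T$ large and then $\lambda$ close to $1$ proves \eqref{eq:close}.

The pair $(\rho^*,Q^*)$ also satisfies \eqref{eq:close}. Let $\rho'=\kappa^{2(1-\alpha)/\beta}\rho^*$, so that $S_0[\rho']=\kappa^2S_0[\rho^*]$. On $\{\rho>\rho'\}$ we have $Q<Q^*$, and hence $S_0[\rho]_t\le S_0[\rho']_t$ for large $t$. For some finite $\theta$, the inequality $S_0[\rho]_t\le S_0[\rho']_t+\theta e^{\psi(\beta)t}$ thus holds on all of $\{\rho>\rho'\}$. By the maximum principle it holds almost everywhere, so $\limsup Q_t\le\kappa^3Q^*$. Exchanging $\rho$ and $\rho^*$ gives the other bound.
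\end{proof}

\subsection{Price cycles}

When $\zeta<\beta$ and $\lambda$ is close to $1$, supply comes mostly from a few companies near the selling threshold. Their number reflects investment made long before, when they were near the buying threshold. A high price therefore produces high supply after a long and almost deterministic delay. Define
\[z_b=\log x_b^\lambda(2)+1,\quad z_s=\log x_s^\lambda(1)-1,\quad \nu=\frac{\zeta\gamma^2}2,\quad \tau=\frac{z_s-z_b}\nu,\quad \sigma=\frac\gamma\nu\sqrt\tau.\]
The delay $\tau$ tends to infinity as $\lambda\uparrow1$.

\begin{thm}\label{thm:cycle}
There is $\eta_0>0$, depending only on $\alpha$ and $\beta$, with the following property. Under the assumptions of this section, let $\beta-\eta_0<\zeta<\beta$ and let $\lambda$ be sufficiently close to $1$. Let $\mu$ be the invariant law for the constant price $2$. Then there are $a_0,a_1>0$ such that, for the demand
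\[P(q)=\min\{2,\max\{1,a_0-a_1q\}\},\]
every NE admits dates $0=T_0<T_1<\cdots$ with $|T_{n+1}-T_n-\tau|\le\sigma/4$ and
\[\rho_t=\begin{cases}1,&n\text{ even},\\2,&n\text{ odd},\end{cases}\qquad\text{for }T_n+\frac\sigma4\le t\le T_{n+1}-\frac\sigma4.\]
\end{thm}

\begin{proof}
Let $x$ be optimal for any price with values in $[1,2]$. For $t<0$, put $\rho_t=2$ and extend $x$ by the stationary reflected process for that price. Define
\[U(t,z)=e^{\zeta z}\,\Pb(\log x_t>z),\qquad j_i=x_b(i)^\zeta\quad(i=1,2).\]
Below, $o(1)$ refers to $\lambda\uparrow1$ and is uniform in $t$ and $\rho$. Let $\Lambda$ be the affine map with $\Lambda(j_1)=-1$ and $\Lambda(j_2)=1$. Put $f(t)=\Lambda(U(t,z_b))$ and $\epsilon=1/100$.

\emph{Step 1. Small companies follow the current price.}
By Lemma \ref{lem:basic}(b), $x$ lies between stationary processes for the prices $1$ and $2$. By \eqref{eq:tail}, $0\le U\le j_2+o(1)$ and $U(t,z_b)\ge j_1-o(1)$. Hence $|f|\le1+o(1)$, and $f(t)=1+o(1)$ for $t<0$. We claim that there is $R$, independent of $\lambda$ near $1$, such that
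\begin{equation}\label{eq:local}
|f(t)-(-1)^i|\le\epsilon\qquad\text{if }\rho=i\text{ on }[t-R,t+R]\subset[0,\infty).
\end{equation}

Let $i=2$, fix $T$ and a small $g>0$, and put $s=t-T$. For $R$ large, $\rho_u\ge2e^{-(1-\alpha)g(u-s)}$ for all $u\ge s$. The substitution $x_u=e^{-g(u-s)}\tilde x_u$ turns the problem with this exponential price into the one with constant price $2$ and parameters $(\delta+g,r+g)$. Hence $x_t\ge e^{-gT}\tilde x_t$, where $\tilde x$ is the optimal reflected process for the latter problem, started from zero at date $s$. Let $\lambda\uparrow1$, then $g\downarrow0$, then $T\to\infty$. The law of $e^{-gT}\tilde x_t$ tends to the Pareto law with minimum $x_b(2)$, which gives the required lower bound on $f(t)$.

For $i=1$, use $\rho_u\le e^{(1-\alpha)g(u-s)}$ in the same way. Here the comparison process starts from $x_{s-}$, which is stochastically dominated by the fixed Pareto law with minimum $2x_b(2)$.

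\emph{Step 2. Supply is a delayed average of $f$.}
Let $\phi$ be smooth, with $\phi'$ compactly supported in $(z_b-1,z_s+1)$. By Lemma \ref{lem:rev}, It\^o's formula for $\phi(\log x_t)$ has no control terms. So on $\R\times(z_b-1,z_s+1)$, the function $U$ is a weak, hence smooth, solution of
\[\partial_tU=\tfrac{\gamma^2}2\partial_{zz}U-\nu\,\partial_zU.\]
Let $H_a$ be the first time at which $\nu t+\gamma W_t$ reaches $a$. The probability that this process ever reaches $-y$ is $e^{-\zeta y}$. The Feynman-Kac formula on $[z_b,z_s]$ and the bound $0\le U\le2j_2$ give
\[\left|U(t,z_s-y)-\E\,U(t-H_{z_s-z_b-y},z_b)\right|\le2j_2e^{-\zeta y},\qquad 0\le y\le z_s-z_b.\]
For fixed $y$, the law of $(H_{z_s-z_b-y}-\tau)/\sigma$ converges in total variation to that of a standard normal variable $\mathcal N$. This follows from the inverse Gaussian density and Scheff\'e's lemma.

Put $\eta=\beta-\zeta$ and $y_1=1+\frac{\log2}{1-\alpha}$. Since $\log x_t\le z_s+y_1$,
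\[\tilde Q_t:=\frac\eta\beta e^{-\eta z_s}Q_t=\int_{-y_1}^\infty\eta e^{-\eta y}\,U(t,z_s-y)\,dy.\]
Consequently,
\[\left|\tilde Q_t-\E\,U(t-\tau-\sigma\mathcal N,z_b)\right|\le2j_2\left(e^{\eta y_1}-1+\eta/\beta\right)+o(1).\]
The ratio $j_2/(j_2-j_1)=1/(1-2^{-\zeta/(1-\alpha)})$ is bounded for $\zeta\ge\beta/2$. So we can choose $\eta_0=\eta_0(\alpha,\beta)$ such that, for $\lambda$ near $1$, the function $F(t)=\Lambda(\tilde Q_t)$ satisfies
\begin{equation}\label{eq:delay}
|F(t)-\E f(t-\tau-\sigma\mathcal N)|\le\epsilon.
\end{equation}

Now $F(t)$ is an increasing affine function of $Q_t$, with coefficients independent of $\rho$. Choose $a_0,a_1>0$ so that $a_0-a_1Q_t=\frac32-\frac{F(t)}{2\epsilon}$. In an NE, taking $\rho_t=P(Q_t)$ for every $t\ge0$, we have
\begin{equation}\label{eq:relay}
\rho_t=1\ \text{ if }F(t)\ge\epsilon,\qquad \rho_t=2\ \text{ if }F(t)\le-\epsilon.
\end{equation}

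\emph{Step 3. Each switch of the price produces the next one.}
For $\{i,i'\}=\{1,2\}$, call $T$ a \emph{switch from $i$ to $i'$} if
\[\rho=i\text{ on }[T-\tfrac34\tau,\,T-\tfrac\sigma4],\qquad \rho=i'\text{ on }[T+\tfrac\sigma4,\,T+\tfrac12\tau].\]
We use $R=o(\sigma)$ and $\sigma=o(\tau)$ throughout. By \eqref{eq:delay}, $F\ge1-3\epsilon$ on $[0,\tau/2]$. So $T_0=0$ is a switch from $2$ to $1$.

Suppose that $T=T_n$ is a switch from $1$ to $2$; the other case is the same with signs reversed. By \eqref{eq:local} and \eqref{eq:delay}, $F\le-1+3\epsilon$ on $[T+\frac12\tau,T+\frac34\tau]$. So $\rho=2$ there as well. A second use of \eqref{eq:local} and \eqref{eq:delay} now gives
\begin{equation}\label{eq:front}
|F(T+\tau+\sigma y)-\chi(y)|\le3\epsilon\qquad\text{for }|\sigma y|\le\tfrac23\tau.
\end{equation}
Here $\chi(y)=\E\tilde f(y-\mathcal N)$ for some function $\tilde f$ with $|\tilde f|\le1$ and $\tilde f(y)=\operatorname{sign}(y)$ for $|y|>\frac14$.

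We have $2\Pb(\mathcal N<y-\frac14)-1\le\chi(y)\le2\Pb(\mathcal N<y+\frac14)-1$. So $\chi$ has a zero $y^*\in[-\frac14,\frac14]$, and $\operatorname{sign}(y)\chi(y)>0.19$ for $|y|\ge\frac12$. Let $\varphi$ be the normal density. For $|y|\le\frac12$,
\[\chi'(y)\ge2\varphi(\tfrac12)-\|\varphi'\|_\infty\|\tilde f-\operatorname{sign}\|_{L^1}\ge0.70-0.25>0.4.\]
Hence $\chi\le-0.1$ on $(-\infty,y^*-\frac14]$ and $\chi\ge0.1$ on $[y^*+\frac14,\infty)$.

Put $T_{n+1}=T+\tau+\sigma y^*$. By \eqref{eq:relay} and \eqref{eq:front}, $\rho=2$ on all of $[T+\frac\sigma4,T_{n+1}-\frac\sigma4]$, and $\rho=1$ on $[T_{n+1}+\frac\sigma4,T+\frac53\tau]$. So $T_{n+1}$ is a switch from $2$ to $1$, which completes the induction.
\end{proof}

\begin{remark}
Step 2 also applies to the stationary processes for the prices $1$ and $2$, for which $F$ is close to $-1$ and $1$. So this game has a unique stationary price, and it lies strictly between the floor and the cap. For $\beta=1-\alpha$ it is given by the formula of \cite{CG22}, although $a_1$ lies outside the range in which their iteration is a contraction. For $\alpha=\beta$ the game is Lasry-Lions monotone, and the oscillating NE is its only NE from $\mu$.
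\end{remark}

\section{Conclusion and remarks}

For irreversible investment with geometric Brownian dynamics and Cobb-Douglas revenue, supply obeys a maximum principle. This makes the non-stationary MFG well posed without monotonicity or weak interaction. When $\beta<\zeta$, it also shows that the stationary solution describes the long run. With a small positive salvage value, a stationary solution exists even for $\zeta<\beta$, but the industry may never approach it.

Several questions remain. For $\lambda<1$ and $\alpha\ne\beta$ we have not proved uniqueness. Theorem \ref{thm:near} gives convergence only up to a small error, and it would be useful to know whether exact convergence holds for all $\lambda$ when $\beta<\zeta$. The proof of Theorem \ref{thm:cycle} uses the floor and the cap, and does not cover purely linear demand. Finally, the inversion formula \eqref{eq:N} uses the fact that powers are eigenfunctions of the uncontrolled dynamics. Other revenue functions would need a substitute for it.

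\begin{thebibliography}{ABRS21}
\small
\bibitem[ABF23]{ABF23} R. A\"id, M. Basei, and G. Ferrari. A stationary mean-field equilibrium model of irreversible investment in a two-regime economy. arXiv:2305.00541, 2023.
\bibitem[ABRS21]{ABRS21} A. Auclert, B. Bard\'oczy, M. Rognlie, and L. Straub. Using the sequence-space Jacobian to solve and estimate heterogeneous-agent models. \emph{Econometrica}, 89, 2021.
\bibitem[ACF26]{ACF26} A. Amato, F. Cannerozzi, and G. Ferrari. On mean-field singular stochastic control problems. arXiv:2607.26808, 2026.
\bibitem[AE96]{AE96} A. B. Abel and J. C. Eberly. Optimal investment with costly reversibility. \emph{Rev. Econ. Stud.}, 63, 1996.
\bibitem[BC91]{BeCr91} Ph. B\'enilan and M. G. Crandall. Completely accretive operators. In \emph{Semigroup Theory and Evolution Equations}. Dekker, 1991.
\bibitem[BC94]{BC94} G. Bertola and R. J. Caballero. Irreversibility and aggregate investment. \emph{Rev. Econ. Stud.}, 61, 1994.
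\bibitem[BN79]{BN79} J. Benhabib and K. Nishimura. The Hopf bifurcation and the existence and stability of closed orbits in multisector models of optimal economic growth. \emph{J. Econ. Theory}, 21, 1979.
\bibitem[CDF23]{CDF23} H. Cao, J. Dianetti, and G. Ferrari. Stationary discounted and ergodic mean field games with singular controls. \emph{Math. Oper. Res.}, 48, 2023.
\bibitem[CDGL22]{CDGL22} L. Campi, T. De Angelis, M. Ghio, and G. Livieri. Mean-field games of finite-fuel capacity expansion with singular controls. \emph{Ann. Appl. Probab.}, 32, 2022.
\bibitem[CFFG24]{CFFG24} A. Calvia, S. Federico, G. Ferrari, and F. Gozzi. Existence and uniqueness results for a mean-field game of optimal investment. arXiv:2404.02871, 2024.
\bibitem[CG22]{CG22} H. Cao and X. Guo. MFGs for partially reversible investment. \emph{Stochastic Process. Appl.}, 150, 2022. arXiv:1908.10916.
\bibitem[CP96]{CP96} R. J. Caballero and R. S. Pindyck. Uncertainty, investment, and industry evolution. \emph{Internat. Econ. Rev.}, 37, 1996.
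\bibitem[CP19]{CP19} P. Cardaliaguet and A. Porretta. Long time behavior of the master equation in mean field game theory. \emph{Anal. PDE}, 12, 2019.
\bibitem[DFFN23]{DFFN23} J. Dianetti, G. Ferrari, M. Fischer, and M. Nendel. A unifying framework for submodular mean field games. \emph{Math. Oper. Res.}, 48, 2023.
\bibitem[DMS14]{DMS14} C. Dellacherie, S. Mart\'inez, and J. San Mart\'in. \emph{Inverse M-Matrices and Ultrametric Matrices}. Springer, 2014.
\bibitem[FH17]{FH17} G. Fu and U. Horst. Mean field games with singular controls. \emph{SIAM J. Control Optim.}, 55, 2017.
\bibitem[GLLM16]{GLLM16} X. Gabaix, J.-M. Lasry, P.-L. Lions, and B. Moll. The dynamics of inequality. \emph{Econometrica}, 84, 2016.
\bibitem[GM23]{GM23} P. J. Graber and A. R. M\'esz\'aros. On monotonicity conditions for mean field games. \emph{J. Funct. Anal.}, 285, 2023.
\bibitem[GP05]{GP05} X. Guo and H. Pham. Optimal partially reversible investment with entry decision and general production function. \emph{Stochastic Process. Appl.}, 115, 2005.
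\bibitem[HMC06]{HMC06} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.
\bibitem[H\"of26]{Ho26} F. H\"ofer. Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639, 2026.
\bibitem[HS66]{HS66} P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Math.}, 115, 1966.
\bibitem[Kar68]{Ka68} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem[KPZ25]{KPZ25} C. Kardaras, A. Pavlis, and M. Zervos. A dynamic competitive equilibrium model of irreversible capacity investment with stochastic demand and heterogeneous producers. arXiv:2512.03646, 2025.
\bibitem[LL07]{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.
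\bibitem[RS11]{RS11} F. Riedel and X. Su. On irreversible investment. \emph{Finance Stoch.}, 15, 2011.
\bibitem[Top98]{To98} D. M. Topkis. \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.
\bibitem[Vig02]{Vi02} V. Vigon. \emph{Simplifiez vos L\'evy en titillant la factorisation de Wiener-Hopf}. PhD thesis, INSA de Rouen, 2002.
\end{thebibliography}
\end{document}
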